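# On the Generalization Error of Stochastic Mirror Descent for Quadratically-Bounded Losses: a Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Ene and Nguyen (2023) give high probability risk bounds for stochastic mirror descent with quadratically bounded losses, for realizable, sub-Gaussian, polynomially tailed and Markovian data. Their proofs use supermartingales with time-varying weights and, for heavy tails, a coupling with projected iterates. We give short proofs for all four settings that use neither device. The realizable bound follows from two Chernoff bounds, and the other three from one deterministic induction. We also show that the four theorems, as printed, fail for the squared loss. Our statements keep their hypotheses, step sizes and success probabilities, and include a correction for the quadratic growth of the loss. For Lipschitz losses, and in the non-realizable settings for suitably tuned step sizes, the correction disappears and we recover the printed bounds with their constants.

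## 1 Introduction

A high probability analysis of stochastic mirror descent (SMD) on an unbounded domain faces a circularity: the noise grows with the distance to the comparator, and this distance is driven by the noise. For quadratically bounded losses, Telgarsky [10] breaks the circle by coupling SMD with a projected copy, at the price of a union bound over the $T$ iterations. Nguyen, Ene and Nguyen [8] remove this union bound. To do so, they design three weighted supermartingales, one with weights depending on the past data. For heavy tails they retain the coupling and add a two-sided truncation with two bias terms.

In this paper, we observe that it is enough to set the noise to zero whenever the iterate lies outside a fixed ball. A standard maximal inequality then controls all partial sums on a single event, and on this event the iterates never leave the ball. This gives the following simplifications:

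− In the realizable case (Theorem 3 in [8]), the proof is one upper and one lower Chernoff bound.

− In the non-realizable cases (Theorems 7, 10 and 13 in [8]), a single deterministic lemma serves all three data models. Polynomial tails need only a one-sided truncation, which leaves no bias to estimate.

We do not prove the printed inequalities in every parameter regime, because they are false in that generality. Section 3.1 and Appendix B show that a one-dimensional example violates all four. Our realizable bound therefore has one additional term, and our other bounds have a factor $\kappa^2$ that is bounded independently of $T$.

### 1.1 Related Work

The setting is due to [10], and the target bounds to [8], whose weights build on Liu et al. [7]. The first step of our realizable proof, which confines the iterates to a ball, is taken from [8, 10] and is reproved here. Passing from online losses to risks by martingale concentration is the classical online-to-batch argument [2].

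The closest work in method is by Eldowa and Paudice [4]. For Lipschitz objectives, they reduce the analysis of SMD to tail bounds for two martingales, after dividing each step by the running maximum of the distance to the optimum. Our reduction has the same two inputs, but it uses no weights and allows quadratic growth. Inductions that keep the iterates in a ball appear in [6, 10], and are combined with time-uniform concentration in [1].

We also borrow three standard ideas: one-sided truncation from Fuk and Nagaev [5], comparison with a delayed iterate from Duchi et al. [3], and shrinking toward the comparator by convexity from M-estimation [11].

## 2 Preliminaries

**Domain and norms.** The domain $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and $\|\cdot\|$ is a norm with dual $\|\cdot\|_*$. The function $\psi$ is differentiable and 1-strongly convex, so its Bregman divergence satisfies $\mathbf D_\psi(w;v)\ge\frac12\|w-v\|^2$.

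**Loss functions.** The loss is $\ell(y,\hat y)=\tilde\ell(\mathrm{sign}(y)\hat y)$ or $\ell(y,\hat y)=\tilde\ell(y-\hat y)$, with $\tilde\ell\ge0$ convex. We write $\ell'$ for a subgradient in $\hat y$, and $\ell_{x,y}(w)=\ell(y,w^Tx)$. The first assumption below is in force throughout.

**Assumption 1** (quadratic boundedness). $|\ell'(y,\hat y)|\le C_1+C_2(|y|+|\hat y|)$.

**Assumption 2** (self-boundedness). $\tilde\ell'(z)^2\le2\rho\tilde\ell(z)$.

Lipschitz losses have $C_2=0$. We exclude the trivial case $C_1=C_2=0$, in which the loss is constant.

**Risk, IID and Markovian data.** The samples $(x_t,y_t)$ generate a filtration $(\mathcal F_t)$. We write $\ell_t=\ell_{x_t,y_t}$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The risk is $\mathcal R(w)=\mathbb E_{(x,y)\sim\pi}\,\ell_{x,y}(w)$, and $\mathcal R^*=\inf_{\mathcal X}\mathcal R$. For IID data, $\pi$ is the law of a sample. For Markovian data, it is given by the next assumption.

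**Assumption 3.** For an integer $\tau\ge1$ and every $t\ge0$, the law of $(x_{t+\tau},y_{t+\tau})$ given $\mathcal F_t$ is within $1/\sqrt T$ of $\pi$ in total variation.

**Algorithm.** Starting from a fixed $w_0\in\mathcal X$, SMD selects $g_t\in\partial\ell_t(w_{t-1})$ and sets
$$w_t=\arg\min_{w\in\mathcal X}\{\langle\eta g_t,w\rangle+\mathbf D_\psi(w;w_{t-1})\}.$$

**Other notations.** We fix $\delta\in(0,1)$ and a comparator $u\in\mathcal X$, called $w_{\rm ref}$ in [8]. Let
$$L=\log\tfrac1\delta,\qquad D_t=\mathbf D_\psi(u;w_t),\qquad C_4=C_1+C_2(1+\|u\|),\qquad \mathcal B_r=\{w\in\mathcal X:\|w-u\|\le r\}.$$
Note that $D_t\le r^2/2$ implies $w_t\in\mathcal B_r$. Finally, $Q=\max\{1,\|x\|_*^2,y^2\}$, and $Q_t$ is its value at $(x_t,y_t)$.

**Lemma 1.** *For $w\in\mathcal B_r$ and $g\in\partial\ell_{x,y}(w)$,*
$$\|g\|_*\le Q(C_4+C_2r),\qquad|\ell_{x,y}(w)-\ell_{x,y}(u)|\le Qr(C_4+C_2r/2).$$

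*Proof.* We have $\|g\|_*\le\|x\|_*(C_1+C_2|y|+C_2\|w\|\|x\|_*)\le Q(C_4+C_2\|w-u\|)$. Integrating along the segment from $u$ to $w$ gives the second bound. □

Lemma 1 in [8] omits the term $C_2r/2$. For the squared loss with $x=1$ and $y=u=0$, it asserts that $w^2/2\le|w|$ for all $w$. This is the origin of the error in the four theorems.

We also need the usual one-step inequalities, proved in Appendix B.

**Lemma 2.** *For $t\geq 1$, we have $\|w_t-w_{t-1}\|\le\eta\|g_t\|_*$ and*
$$D_t-D_{t-1}\le\eta\big(\ell_t(u)-\ell_t(w_{t-1})\big)+\tfrac{\eta^2}2\|g_t\|_*^2.$$

## 3 Generalization bounds of SMD for IID data

The maximal inequalities used below are collected and proved in Lemma 10 (Appendix A).

### 3.1 Realizable case

**Theorem 3.** *Let Assumption 2 hold and let the data be IID, with $\max\{\|x_t\|_*,|y_t|\}\le1$ and $\ell_t(u)\le C_3$ almost surely. Suppose $\mathcal R(u)\le\rho D_0/T$ and $\eta\le\frac1{2\rho}$, and set $r=\sqrt{\frac{15}4D_0+2\eta C_3L}$. With probability at least $1-2\delta$, for all $1\le n\le T$,*
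$$\sum_{t=0}^{n-1}\mathcal R(w_t)+\frac{16}{5\eta}D_n\le\frac6\eta D_0+\frac{24}5C_3L+\frac85Lr\Big(C_4+\frac{C_2r}2\Big).$$

*Proof.* By Assumption 2, $\frac{\eta^2}2\|g_t\|_*^2\le\eta^2\rho\,\ell_t(w_{t-1})\le\frac\eta2\ell_t(w_{t-1})$. Sum Lemma 2 and apply the upper Chernoff bound, Lemma 10(a), to $\ell_t(u)$. With probability at least $1-\delta$, for all $0\le n\le T$,
$$D_n+\frac\eta2\sum_{t=1}^n\ell_t(w_{t-1})\le D_0+\eta\sum_{t=1}^T\ell_t(u)\le D_0+\frac74\eta\rho D_0+\eta C_3L\le\frac{r^2}2.\tag{1}$$

Next let $Y_t=\ell_t(w_{t-1})\mathbf 1\{w_{t-1}\in\mathcal B_r\}$. By Lemma 1, $0\le Y_t\le B:=C_3+r(C_4+C_2r/2)$. The lower Chernoff bound, Lemma 10(b), gives with probability at least $1-\delta$, for all $n\le T$,
$$\sum_{t=0}^{n-1}\mathcal R(w_t)\mathbf 1\{w_t\in\mathcal B_r\}\le\frac85\sum_{t=1}^n\ell_t(w_{t-1})+\frac85BL.\tag{2}$$
When (1) holds, every indicator equals 1. Adding $\frac{16}{5\eta}$ times (1) to (2) cancels the observed losses and gives the claim. □

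*Remark* 4. With $\gamma=\max\{1,L\}$, the bound printed in [8] for the same quantity is
$$\frac6\eta D_0+\frac{32}5\gamma C_3+\frac{16}5C_4L\sqrt{\tfrac{15}4D_0+4\eta\gamma C_3}+3n\mathcal R(u).\tag{3}$$
Our bound exceeds (3) by at most $\frac45C_2r^2L$, and it is at most (3) whenever $C_2r\le2C_4$. This condition holds for Lipschitz losses. It also holds for Euclidean SGD started at the origin if $\eta C_3L\le2$.

**Remark on Theorem 3 in [8].** An additional term is necessary. Take $\mathcal X=\mathbb R$, $\psi(w)=w^2/2$ and the loss $\frac12(y-\hat y)^2$. Let $y=0$, let $x$ be uniform on $\{0,1\}$, and let $u=0$. Then $C_1=C_3=0$, $C_2=C_4=\rho=1$ and $\mathcal R(w)=w^2/4$. Put $\delta=2^{-T-2}$. With probability $4\delta$ every $x_t$ is zero, so the iterates do not move and
$$\sum_{t=0}^{T-1}\mathcal R(w_t)=\frac{TD_0}2.\tag{4}$$
Fix $T>24$ and $\eta=\frac12$, and let $w_0\to\infty$. Then (3) is $12D_0+O(\sqrt{D_0})$, which is eventually smaller than (4). Moreover, (4) has the same order as our additional term $\frac45C_2r^2L=3D_0L$.

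### 3.2 Non-realizable case

As in [8], the comparator now satisfies the following condition.

**Assumption 4.** $\mathcal R(u)-\mathcal R^*\le D_0/\sqrt T$.

Write $K=D_0(1+\eta\sqrt T)$. Each remaining theorem specifies three positive numbers: a deviation bound $S$, a bound $V$ for the second-order terms, and the radius $R$ from [8]. They will satisfy
$$\eta C_2\sqrt V\le\tfrac12,\qquad K+\eta^2C_4^2V+\eta C_4SR\le\tfrac{11}{24}R^2.\tag{5}$$
The conclusion will always be
$$\frac1n\sum_{t=0}^{n-1}\big(\mathcal R(w_t)-\mathcal R^*\big)+\frac{D_n}{\eta n}\le\frac{\kappa^2R^2}{2\eta n}\qquad\text{for all }1\le n\le T.\tag{$\star$}$$
We define $\kappa$, together with an auxiliary number $\theta\in(0,1]$, in two cases:

− *Small steps:* if $\eta C_2S+\eta^2C_2^2V\le\frac1{24}$, then $\kappa=\theta=1$. This includes every step size when $C_2=0$.

− *Large steps:* otherwise, $\kappa=4+32\eta C_2S$ and $\theta=4/\kappa$.

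The statements in [8] are $(\star)$ with $\kappa=1$ in both cases.

Set $r=\kappa\sqrt\theta R$, $B=r(C_4+\theta C_2r)$ and $G=C_4+C_2r$. Define
$$f_{x,y}(w)=\theta\big[\ell_{x,y}(w)-\ell_{x,y}(u)\big]+\frac{1-\theta}\theta\big[\ell_{x,y}(u+\theta(w-u))-\ell_{x,y}(u)\big],$$
and let $f_t=f_{x_t,y_t}$ and $F=\mathbb E_\pi f_{x,y}$. For small steps, $f$ is just the excess loss. For large steps, it damps the quadratic part of that loss. For $w\in\mathcal B_r$,
$$f_{x,y}(w)\le\ell_{x,y}(w)-\ell_{x,y}(u),\qquad|f_{x,y}(w)|\le QB,\qquad F(w)\ge\theta\big(\mathcal R(w)-\mathcal R^*\big)-\frac{D_0}{\theta\sqrt T}.\tag{6}$$
The first inequality is convexity. The second is Lemma 1 at radii $r$ and $\theta r$. The third follows from $\mathcal R(u+\theta(w-u))\ge\mathcal R^*$, Assumption 4 and $\theta+\frac{1-\theta}\theta\le\frac1\theta$.

**Lemma 5.** *Suppose Assumption 4 and (5) hold. Consider a sample path on which, for every $n\le T$ with $w_0,\dots,w_{n-1}\in\mathcal B_r$,*
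$$\sum_{t=1}^n\big(F(w_{t-1})-f_t(w_{t-1})\big)+\frac\eta2\sum_{t=1}^n\|g_t\|_*^2\le BS+\frac\eta2G^2V.\tag{7}$$
*Then $(\star)$ holds on this path.*

*Proof.* Since $D_0\le R^2/2\le r^2/2$, we have $w_0\in\mathcal B_r$. Suppose $w_0,\dots,w_{n-1}\in\mathcal B_r$. Sum Lemma 2 and use (6), (7) and $G^2/2\le C_4^2+C_2^2r^2$:
$$D_n+\theta\eta\sum_{t=0}^{n-1}\big(\mathcal R(w_t)-\mathcal R^*\big)\le\Big[D_0+\frac{\eta\sqrt TD_0}\theta+\eta^2C_4^2V+\eta C_4Sr\Big]+\big(\theta\eta C_2S+\eta^2C_2^2V\big)r^2.$$
For small steps, $r=R$ and the right side is at most $(\frac{11}{24}+\frac1{24})r^2$. For large steps, $r=4R/\sqrt\theta\le4R/\theta$, so by (5) the bracket is at most $\frac4\theta\cdot\frac{R^2}2=\frac{r^2}8$, while the last term is at most $(\frac18+\frac14)r^2$.

In both cases the right side is at most $r^2/2$. Excess risks are nonnegative, so $w_n\in\mathcal B_r$ and the induction continues. Dividing by $\theta\eta n$ and using $\theta\le1$ gives $(\star)$. □

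For IID data, let
$$Y_t=-\frac{f_t(w_{t-1})}B\mathbf 1\{w_{t-1}\in\mathcal B_r\},\qquad m_t=\mathbb E_{t-1}Y_t=-\frac{F(w_{t-1})}B\mathbf 1\{w_{t-1}\in\mathcal B_r\}.$$
By Lemma 1, condition (7) holds as soon as
$$\max_{n\le T}\sum_{t=1}^n(Y_t-m_t)\le S\qquad\text{and}\qquad\sum_{t=1}^TQ_t^2\le V.\tag{8}$$
To verify (8), we only use that $|Y_t|\le Q_t$. We write $\mu_1=\mathbb EQ$ and $\mu_2=\mathbb EQ^2$.

*Remark* 6. In the three theorems below, $\kappa\le4+16S/\sqrt V$ is bounded independently of $T$. It is $O(1+\sqrt L)$ in Theorems 7 and 9, and $O(1+L)$ in Theorem 8. It also costs nothing after tuning. Treat $D_0>0$, $C_2$ and $C_4$ as constants, with $\delta\le\frac12$ and $\tau\le T$. The step $\eta=c/(S+\sqrt V)$, for a constant $c$ with $cC_2\le\frac1{24}$, gives $\kappa=1$, $R=O(1)$ and the rate $O((S+\sqrt V)/T)$. No step size gives a better order in the printed bounds, since $R^2/\eta\gtrsim D_0/\eta+\eta C_4^2(S^2+V)$.

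#### 3.2.1 IID data with sub-Gaussian tails

**Theorem 7.** *Let Assumption 4 hold and let the data be IID, with $\mathbb Ee^{s(Q-\mu_1)}\le e^{s^2\sigma^2}$ and $\mathbb Ee^{s(Q^2-\mu_2)}\le e^{s^2\sigma^2}$ for some $\sigma\ge0$ and all $s$. Set*
$$V=T\mu_2+2\sigma\sqrt{TL},\qquad S=2\sqrt{(\sigma^2+4\mu_1^2)TL},\qquad R^2=8\big(K+\eta^2C_4^2(V+S^2)\big).$$
*If $\eta C_2\sqrt V\le\frac14$, then $(\star)$ holds with probability at least $1-2\delta$.*

Here $R^2/2$ is exactly the quantity called $R^2$ in Theorem 7 of [8].

*Proof.* Since $\eta C_4SR\le\eta^2C_4^2S^2+R^2/4$, the sum in (5) is at most $\frac38R^2$.

The function $h(z)=e^z-z$ increases on $[0,\infty)$ and satisfies $h(z)\le h(|z|)\le e^{z^2}$. As $|Y_t-m_t|\le Q_t+\mu_1$, for $s>0$ we have
$$\begin{aligned}\mathbb E_{t-1}e^{s(Y_t-m_t)}&=\mathbb E_{t-1}h\big(s(Y_t-m_t)\big)\le\mathbb Eh\big(s(Q+\mu_1)\big)\\&\le e^{s^2\sigma^2+2s\mu_1}-2s\mu_1\le e^{s^2\sigma^2}h(2s\mu_1)\le e^{s^2(\sigma^2+4\mu_1^2)}.\end{aligned}$$
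Lemma 10(c), applied to $Y_t$ and to $Q_t^2$, gives (8) with probability at least $1-2\delta$. Lemma 5 concludes. □

#### 3.2.2 IID data with polynomial tails

**Theorem 8.** *Let Assumption 4 hold and let the data be IID, with $\mathbb E|Q-\mu_1|^{2p}\le M$ and $\mathbb E|Q^2-\mu_2|^p\le M$, where $p\ge2$ and $M\ge p/e$. Set $A=(MT/\delta)^{1/(2p)}$, $\gamma=\max\{1,\log\frac2\delta\}$ and*
$$V=T\mu_2+2M\sqrt T(2/\delta)^{1/p},\qquad S=\sqrt{3T\mu_2L}+(\mu_1+A)L,$$
$$R=\max\Big\{\sqrt{6(K+\eta^2C_4^2V)},\ 6\eta C_4\Big(\tfrac23\gamma(7A+2\mu_1)+\sqrt{T\mu_2\log\tfrac2\delta}\Big)\Big\}.$$
*If $\eta C_2\sqrt{6V}\le1$, then $(\star)$ holds with probability at least $1-3\delta$.*

This is the radius of Theorem 10 in [8], with the factor $\eta C_4$ placed as in the appendix of that paper.

*Proof.* Comparing terms gives $\eta C_4S\le\frac{\sqrt3}6R$. Hence the sum in (5) is at most $\frac{1+\sqrt3}6R^2\le\frac{11}{24}R^2$.

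By Markov's inequality, $\Pr[\max_tQ_t>\mu_1+A]\le TM/A^{2p}=\delta$. Outside this event, $Y_t=\min\{Y_t,\mu_1+A\}$ for every $t$. Lemma 10(d) with $v=\mu_2$ then gives the first half of (8) with probability at least $1-2\delta$.

Since $eM\ge p\ge2$, we have $\sqrt{p-1}\,M^{1/p}\le\sqrt{eM}\sqrt{eM/2}\le2M$. Theorem 11 therefore gives $\|\sum_t(Q_t^2-\mu_2)\|_{L^p}\le2M\sqrt T$. By Markov's inequality, the second half of (8) fails with probability at most $\delta/2$. Lemma 5 concludes. □

## 4 Generalization bounds of SMD for Markovian data

Lemma 5 does not use independence, so it also applies in the setting of Theorem 13 in [8]. As in the proof given there, the bound on the data is understood to hold under $\pi$ as well.

**Theorem 9.** *Let Assumptions 3 and 4 hold, with $\max\{\|x\|_*,|y|\}\le1$ almost surely. Set*
$$V=T(1+2\tau),\qquad S=2\min\{\tau,T\}+2\sqrt T+\sqrt{2\tau TL},$$
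$$R=\max\Big\{\sqrt{12\big(K+\eta^2C_4^2(V+8\tau TL)\big)},\ 12\eta C_4(3\tau+\sqrt T)\Big\}.$$
*If $\eta C_2\sqrt V\le\frac12$, then $(\star)$ holds with probability at least $1-\tau\delta$.*

*Proof.* We have $\eta C_4S\le R/6+R/\sqrt{48}\le R/3$, so the sum in (5) is at most $\frac5{12}R^2$.

For $\tau\le t\le T$, use the delayed variables
$$Y_t=-\frac{f_t(w_{t-\tau})}B\mathbf 1\{w_{t-\tau}\in\mathcal B_r\}\in[-1,1],\qquad m_t=\mathbb E_{t-\tau}Y_t.$$
Split the indices into residue classes modulo $\tau$, of sizes $T_0,\dots,T_{\tau-1}$. By Hoeffding's lemma, Lemma 10(c) applies to class $j$ with $v=\frac12$ and the filtration $(\mathcal F_{j+i\tau})_{i\ge0}$. Thus, with probability at least $1-\tau\delta$, for all $n\le T$,
$$\sum_{t=\tau}^n(Y_t-m_t)\le\sum_j\sqrt{2T_jL}\le\sqrt{2\tau TL}.$$

We verify (7) on this event. Suppose $w_0,\dots,w_{n-1}\in\mathcal B_r$. By Lemmas 1 and 2, each $f_t$ is $G$-Lipschitz on $\mathcal B_r$, and for $t\le n$ we have $\|g_t\|_*\le G$ and $\|w_t-w_{t-1}\|\le\eta G$. For $\tau\le t\le n$, Assumption 3 and (6) give $F(w_{t-\tau})+Bm_t\le2B/\sqrt T$, and so
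$$F(w_{t-\tau})-f_t(w_{t-1})\le B(Y_t-m_t)+\frac{2B}{\sqrt T}+(\tau-1)\eta G^2.$$
Sum this over $\tau\le t\le n$. The result accounts for the first sum in (7), except for at most $2\min\{\tau,T\}$ values of $F$ or $-f_t$, each at most $B$. Hence the left side of (7) is at most
$$BS+T(\tau-1)\eta G^2+\frac\eta2TG^2\le BS+\frac\eta2G^2V.$$
Lemma 5 concludes. □

## 5 Conclusion

A fixed ball and standard maximal inequalities suffice for the guarantees of [8], once their statements account for the quadratic growth of the loss. Some correction is unavoidable in each of the four settings. Our example uses a value of $\delta$ exponentially small in $T$, and we do not claim that $\kappa^2$ is the smallest valid factor for each $\eta$ and $\delta$.

## A Concentration Inequalities

The results of this section are classical. Ville's inequality says that a nonnegative supermartingale starting at 1 ever exceeds $1/\delta$ with probability at most $\delta$. Hoeffding's lemma says that $\mathbb Ee^{s(Y-\mathbb EY)}\le e^{s^2/2}$ if $|Y|\le1$.

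**Lemma 10.** *Let $(Y_t)_{t\le T}$ be integrable and adapted to a filtration, and let $m_t=\mathbb E_{t-1}Y_t$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $n\le T$. Sums run over $1\le t\le n$.*

*(a) If $0\le Y_t\le B$, then $\sum Y_t\le\frac74\sum m_t+BL$.*

*(b) If $0\le Y_t\le B$, then $\frac58\sum m_t\le\sum Y_t+BL$.*

*(c) If $\mathbb E_{t-1}e^{s(Y_t-m_t)}\le e^{s^2v}$ for all $s>0$, then $\sum(Y_t-m_t)\le2\sqrt{vTL}$.*

*(d) If $\mathbb E_{t-1}Y_t^2\le v$ and $a>0$, then $\sum(\min\{Y_t,a\}-m_t)\le\sqrt{3vTL}+aL$.*

*Proof.* The cases $B=0$ and $v=0$ are trivial. If $(Z_t)$ is adapted and $\mathbb E_{t-1}e^{Z_t}\le1$, Ville's inequality gives $\sum Z_t\le L$ for all $n$ with probability at least $1-\delta$. It remains to choose $Z_t$.

On $[0,1]$, convexity gives $e^z\le1+\frac74z$ and $e^{-z}\le1-\frac58z$. So we may take $Z_t=(Y_t-\frac74m_t)/B$ for (a), and $Z_t=(\frac58m_t-Y_t)/B$ for (b).

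For (c), take $Z_t=s(Y_t-m_t)-s^2v$ with $s=\sqrt{L/(vT)}$.

For (d), the inequality $e^z\le1+z+\frac34z^2$ for $z\le1$ gives $\mathbb E_{t-1}e^{s\min\{Y_t,a\}}\le1+sm_t+\frac34s^2v$ when $0<s\le1/a$. Take $Z_t=s(\min\{Y_t,a\}-m_t)-\frac34s^2v$ with $1/s=a+\sqrt{3vT/(4L)}$. □

**Theorem 11** (Marcinkiewicz–Zygmund inequality, with the constant of [9]). *If $p\ge2$ and $X_1,\dots,X_T\in L^p$ are independent and centered, then $\|\sum_tX_t\|_{L^p}^2\le(p-1)\sum_t\|X_t\|_{L^p}^2$.*

## B Missing Proofs

*Proof of Lemma 2.* The optimality condition for $w_t$ gives, for every $w\in\mathcal X$,
$$\eta\langle g_t,w_t-w\rangle\le\mathbf D_\psi(w;w_{t-1})-\mathbf D_\psi(w;w_t)-\mathbf D_\psi(w_t;w_{t-1}).$$
Taking $w=w_{t-1}$ yields $\|w_t-w_{t-1}\|^2\le\eta\langle g_t,w_{t-1}-w_t\rangle$, which implies the first claim. Taking $w=u$ yields
$$D_t-D_{t-1}\le\eta\langle g_t,u-w_{t-1}\rangle+\Big[\eta\langle g_t,w_{t-1}-w_t\rangle-\tfrac12\|w_t-w_{t-1}\|^2\Big].$$
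The first term is at most $\eta(\ell_t(u)-\ell_t(w_{t-1}))$ by convexity, and the bracket is at most $\frac{\eta^2}2\|g_t\|_*^2$. □

*Proof that Theorems 7, 10 and 13 in [8] fail as printed.* Use the example of Section 3.1, in which $Q=1$, $\mathcal R(u)=\mathcal R^*=0$ and $\delta=2^{-T-2}$. It satisfies the hypotheses of all three settings:

− sub-Gaussian, with $\sigma=0$ and $V=T$;

− polynomial, with $p=T+3$, $M=p/e$ and $V=T+4p\sqrt T/e$;

− Markovian, with $\tau=1$ and $V=3T$.

In each setting take the largest permitted step. Then $\eta\sqrt T\le\frac12$, and $\eta T\to\infty$ as $T\to\infty$. Fix $T$ with $\eta T>18$ and let $w_0\to\infty$. The printed bound on $\eta\sum_{t<T}\mathcal R(w_t)$ is
$$R^2/2\le6K+O(1)\le9D_0+O(1).$$
By (4), this sum equals $\eta TD_0/2$ with probability at least $4\delta$. The bound is therefore eventually violated with probability at least $4\delta$, whereas each theorem allows at most $3\delta$. □
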